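# Fixing by Shifting: A Short Proof of Optimal Byzantine Resilience under Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Allouah, Farhadkhani, Guerraoui, Gupta, Pinot and Stephan showed that *nearest neighbor mixing* (NNM) gives standard robust aggregation rules an optimal learning error on heterogeneous data. The guarantee is deterministic for distributed gradient descent and holds in expectation for the distributed stochastic heavy ball method. The second case is proved through four lemmas and a Lyapunov function.

This paper derives both guarantees from one descent inequality. Once the model is shifted by the *noiseless* momentum, the heavy ball method becomes inexact gradient descent, and triangle inequalities finish the proof. The argument is self-contained and improves the published stochastic bound. It also repairs the last step of the published gradient descent analysis, whose numerical constant we show to be incorrect.

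## 1 Introduction

In distributed machine learning (ML), a server trains a model from vectors sent by $n$ workers. When $f$ of these workers are *Byzantine*, meaning that they may send anything, the server must replace averaging by a robust aggregation rule. If the honest gradients have variance $G^2$, no algorithm can guarantee a squared gradient norm of order smaller than $\frac fn G^2$ [9].

Allouah et al. [1] attain this order by applying NNM before the aggregation rule. They do so for distributed gradient descent (D-GD) and for the distributed stochastic heavy ball method (D-SHB). Most of their convergence analysis concerns D-SHB, where the momentum lags behind the gradient and the lag depends on earlier Byzantine errors.

**Main result.** We give short proofs of both optimality statements, Corollaries 1 and 2 of [1], with the same algorithms and parameters, no additional assumption, and every $f<n/2$. We also prove the mixing bound (Lemma 1 of [1]) with the same constant. For the stochastic theorem (Theorem 2 of [1]), we lower the leading constant from $36$ to $9/2$ and remove the last term. Our statements carry the same numbers as their counterparts in [1], and no result of [1] is assumed.

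**Technical contributions.** The simplification comes from never estimating the lag. We shift the model by a multiple of the moving average of the *true* gradients, which cancels the momentum exactly. Averaging is a contraction in mean square, so the shift costs only a small fraction of the quantity being bounded, and this cost moves to the left-hand side. This removes the recursion for the momentum deviation, the Lyapunov function, the tuning of its coefficients, and the separate treatment of the first step. For the mixing bound we claim no new idea: our proof condenses that of [1].

**A correction.** One constant of [1] cannot be recovered. Its Theorem 1 asserts an asymptotic error of $4\kappa G^2$ for D-GD, where $\kappa$ is the robustness coefficient. This fails for the median of three numbers. We prove that the correct value is $9\kappa G^2$. The optimality statements are unaffected.

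**Paper outline.** Section 2 fixes the setting and reviews earlier proofs. Sections 3, 4 and 5 treat D-GD, NNM and D-SHB, respectively. Complete proofs are in Appendices A–D.

## 2 Background & Related Work

Let $f<n/2$, and let $\mathcal H\subseteq[n]$ be the unknown set of $n-f$ honest workers. Worker $i\in\mathcal H$ has a differentiable loss $\mathcal L_i:\mathbb R^d\to\mathbb R$. We assume that $\mathcal L_{\mathcal H}:=\frac1{n-f}\sum_{i\in\mathcal H}\mathcal L_i$ has an $L$-Lipschitz gradient and is bounded below. For the initial model $\theta_0$, put
$$\Delta:=\mathcal L_{\mathcal H}(\theta_0)-\inf\mathcal L_{\mathcal H}.$$

**Definition 1.** An algorithm is *$(f,\varepsilon)$-Byzantine resilient* if its output $\hat\theta$ satisfies $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\varepsilon$, whatever the $f$ Byzantine workers send.

**Assumption 1 (Bounded heterogeneity).** For every $\theta\in\mathbb R^d$,
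$$\frac1{n-f}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2 .$$

An algorithm that is $(f,\varepsilon)$-Byzantine resilient for all smooth losses satisfying Assumption 1 must have $\varepsilon=\Omega(\frac fnG^2)$; see [9, Theorem III] and [1, Proposition 1]. This is the meaning of "optimal" here. Our proofs do not use it.

**Existing analyses.** Robust D-GD is gradient descent with inexact gradients. Gaucher, Dieuleveut and Hendrikx [6] develop this view systematically, and the descent inequality we use is standard in that setting [2]. The proofs known to us for worker momentum follow Karimireddy, He and Jaggi [8]. They derive a recursion for the distance between the average momentum and the true gradient, and couple it with a descent bound [1, 3, 4]. Ruan, Wang and Liu [11] extend the guarantees to more general heterogeneity.

**Shifted iterates.** Shifting the heavy ball iterate by its velocity goes back to Ghadimi, Feyzmahdavian and Johansson [7]. The device is used for stochastic gradients in [10, 12, 13], and for a different Byzantine-robust algorithm, based on Nesterov momentum, in [5].

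The closest argument to ours is that of Liu, Gao and Yin [10], who have no Byzantine workers. They also consider the moving average of the true gradients, and the noise estimate in our Lemma 3 is essentially their Lemma 1. However, they shift by the actual velocity and then build a Lyapunov function from all past steps. We shift by the noiseless average itself and close the estimate in a single norm, as in the small-gain theorem of control theory [14].

## 3 Robust Distributed Gradient Descent

### 3.1 Description of Robust D-GD

Fix an aggregation rule $F:(\mathbb R^d)^n\to\mathbb R^d$ and a learning rate $\gamma$. At step $t=1,\dots,T$, honest worker $i$ sends $\nabla\mathcal L_i(\theta_{t-1})$. The server applies $F$ to the $n$ vectors it receives, calls the result $R_t$, and sets
$$\theta_t=\theta_{t-1}-\gamma R_t .$$
The output is $\hat\theta=\theta_{\tau-1}$, where $\tau$ minimizes $\|R_t\|$ over $t\in[T]$.

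### 3.2 Analysis of Robust D-GD

For $x=(x_1,\dots,x_n)$ and $S\subseteq[n]$, write
$$\bar x_S:=\frac1{|S|}\sum_{i\in S}x_i,\qquad \operatorname{Var}_S(x):=\frac1{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$

**Definition 2 ([1]).** The rule $F$ is *$(f,\kappa)$-robust* if $\|F(x)-\bar x_S\|^2\le\kappa\operatorname{Var}_S(x)$ for every $x$ and every $S$ of size $n-f$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $F$ is $(f,\kappa)$-robust. For every $T\ge1$, robust D-GD with $\gamma=1/L$ satisfies*
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\Big(2\sqrt\kappa\,G+\sqrt{\kappa G^2+2L\Delta/T}\Big)^2\le10\kappa G^2+\frac{4L\Delta}T .$$

**Sharpness of the constant.** The middle expression tends to $9\kappa G^2$, whereas Theorem 1 of [1] states the bound $4\kappa G^2+4L\Delta/T$. The final step of that proof identifies $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|$ with $\|R_\tau\|$, so what it bounds is $\|R_\tau\|^2$. The next example shows that $9$ cannot be lowered.

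**Proposition 1.** *Let $n=3$ and $f=d=1$, with honest losses $\frac12(\theta-1)^2$ and $\frac12(\theta+1)^2$, so that $L=G=1$. The median is $(1,1)$-robust. For $\gamma=1$ and any $T\ge 1$, the Byzantine worker can force $\nabla\mathcal L_{\mathcal H}(\hat\theta)=\theta_0$ in each of the following cases:*

1. *the rule is the median and $\theta_0\in(2,3)$;*
2. *the rule is the median preceded by NNM (Section 4) and $\theta_0\in(4,6)$.*

In the first case, $\theta_0=5/2$ and $T=6$ give a squared gradient of $6.25$, while the bound stated in [1] is below $6.1$. The second case likewise rules out the factor $32$ that appears inside the proof of Corollary 1 of [1].

## 4 Optimality by Nearest Neighbor Mixing

### 4.1 Description of NNM

Given $x=(x_1,\dots,x_n)$, let $N_i$ index the $n-f$ inputs closest to $x_i$, including $x_i$ itself, with ties broken arbitrarily. Then $\mathrm{NNM}(x)=(y_1,\dots,y_n)$, where $y_i=\bar x_{N_i}$.

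### 4.2 Analysis of NNM

**Lemma 1.** *If $F$ is $(f,\kappa)$-robust, then $F\circ\mathrm{NNM}$ is $(f,\kappa')$-robust for*
$$\kappa':=\frac{8f}{n-f}(\kappa+1).$$

Together with Theorem 1, this yields the main result of [1].

**Corollary 1.** *Suppose that Assumption 1 holds and that $F$ is $(f,\kappa)$-robust. Robust D-GD with the rule $F\circ\mathrm{NNM}$ and $\gamma=1/L$ is $(f,\varepsilon)$-Byzantine resilient for*
$$\varepsilon=\frac{80f}{n-f}(\kappa+1)G^2+\frac{4L\Delta}T .$$
*In particular, $\varepsilon=\mathcal O\big(\frac fnG^2+\frac1T\big)$ when $\kappa=\mathcal O(1)$.*

## 5 Stochastic Extension

### 5.1 Description of Robust D-SHB

Fix $\beta\in[0,1)$. At step $t$, honest worker $i$ draws a stochastic gradient $g_t^{(i)}$ at $\theta_{t-1}$ and sends
$$m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)},\qquad m_0^{(i)}=0 .$$
As before, the server aggregates the received vectors into $R_t$ and sets $\theta_t=\theta_{t-1}-\gamma R_t$. The output $\hat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

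### 5.2 Analysis of Robust D-SHB with NNM

Under the variance assumption of [1], mini-batch sampling has the following property.

**Assumption 2 (Bounded variance).** Conditionally on the history before step $t$, the noises $\xi_t^{(i)}:=g_t^{(i)}-\nabla\mathcal L_i(\theta_{t-1})$, $i\in\mathcal H$, are independent, have mean zero, and have second moment at most $\sigma^2$.

We keep the constants of [1]:
$$a_2:=6\sqrt\Delta,\qquad a_5:=6La_2^2,\qquad a_\kappa^2:=1728L\kappa+\frac{288L}{n-f}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $F$ is $(f,\kappa)$-robust. Let $T\ge1$, $0<\gamma\le1/L$ and $\rho:=\frac{\gamma L\beta}{1-\beta}$. Then robust D-SHB satisfies*
$$(1-2\rho)\sqrt{\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2}\le\sqrt{\frac{2\Delta}{\gamma T}}+\sqrt\kappa\,G+\Big(\sqrt\kappa+\frac1{\sqrt{n-f}}\Big)\sigma\sqrt{1-\beta}.\tag{1}$$
*In particular, the choices $\gamma=\min\big\{\frac1{24L},\frac{a_2}{2a_\kappa\sigma\sqrt T}\big\}$ and $\beta=\sqrt{1-24\gamma L}$ give*
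$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le\frac92\kappa G^2+\frac{a_2a_\kappa\sigma}{\sqrt T}+\frac{a_5}T .\tag{2}$$

When $\sigma=0$, read $\gamma=\frac1{24L}$. When $\sigma>0$ and $\Delta=0$, the prescribed $\gamma$ is zero and the model stays at a minimizer, so (2) is trivial.

For the same parameters, Theorem 2 of [1] has $36\kappa G^2$ as its first term, the same second and third terms, and an extra nonnegative term. It therefore follows from (2).

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that $F$ is $(f,\kappa)$-robust with $\kappa=\mathcal O(1)$. Run robust D-SHB with the rule $F\circ\mathrm{NNM}$ and the parameters of (2) for the coefficient $\kappa'$. Then*
$$\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2=\mathcal O\Big(\frac fnG^2+\frac1{\sqrt T}\Big).$$

**Remark 1.** The choice of shift matters. Let $v_t$ be the noiseless momentum and $e_t=R_t-v_t$. The classical shift, by the velocity $R_t$, leaves the error $(e_t-\beta e_{t-1})/(1-\beta)$. Byzantine errors can alternate in sign, so this can blow up as $\beta\to1$. Shifting by $v_t$ leaves exactly $e_t$.

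## 6 Conclusion and Future Work

Both optimality guarantees of [1] follow from a mixing bound and the descent inequality for inexact gradients. Momentum requires only one further idea, a change of variables. That change of variables is an identity along every trajectory, so it may help with the almost sure guarantees asked for in [1].

## Organization of the Appendix

Appendices A and B prove the deterministic guarantee, and Appendix C proves the stochastic one. Appendix D gives the counterexample, on which nothing else depends.

## A Proof of Lemma 1: Analysis of NNM

We use the bias–variance identity: for every $c\in\mathbb R^d$,
$$\frac1{|S|}\sum_{j\in S}\|x_j-c\|^2=\operatorname{Var}_S(x)+\|\bar x_S-c\|^2 .\tag{3}$$

Fix $S$ of size $n-f$ and $i\in S$. Since $|N_i|=|S|$, the vector $(n-f)(y_i-\bar x_S)$ is a sum of terms $\pm(x_j-x_i)$ over the at most $2f$ indices $j\in N_i\triangle S$. Moreover, $N_i$ minimizes $\sum_{j\in N}\|x_j-x_i\|^2$ among sets $N$ of size $n-f$. Cauchy–Schwarz therefore gives
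$$(n-f)^2\|y_i-\bar x_S\|^2\le2f\sum_{j\in N_i\cup S}\|x_j-x_i\|^2\le4f\sum_{j\in S}\|x_j-x_i\|^2 .$$
Average over $i\in S$ and apply (3) on both sides:
$$\operatorname{Var}_S(y)+\|\bar y_S-\bar x_S\|^2\le\frac{8f}{n-f}\operatorname{Var}_S(x).$$
By the triangle inequality, the robustness of $F$, and Cauchy–Schwarz in $\mathbb R^2$,
$$\|F(y)-\bar x_S\|^2\le\Big(\sqrt{\kappa\operatorname{Var}_S(y)}+\|\bar y_S-\bar x_S\|\Big)^2\le(\kappa+1)\frac{8f}{n-f}\operatorname{Var}_S(x).\qquad\square$$

## B Proof of Theorem 1: Analysis of Robust D-GD

**Notation.** Put $g_t:=\nabla\mathcal L_{\mathcal H}(\theta_{t-1})$. For a sequence $u=(u_1,\dots,u_T)$ of possibly random vectors, define the Hilbert norm
$$\|u\|_T:=\Big(\frac1T\sum_{t=1}^T\mathbb E\|u_t\|^2\Big)^{1/2}.$$

**Lemma 2 (Descent).** *Let $0<\gamma\le1/L$, $z_0=\theta_0$ and $z_t=z_{t-1}-\gamma u_t$, with $u$ arbitrary. Then $h_t:=\nabla\mathcal L_{\mathcal H}(z_{t-1})$ satisfies*
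$$\|h\|_T^2\le\frac{2\Delta}{\gamma T}+\|u-h\|_T^2 .$$

*Proof.* By smoothness and $\gamma L\le1$,
$$\mathcal L_{\mathcal H}(z_t)-\mathcal L_{\mathcal H}(z_{t-1})\le-\gamma\langle h_t,u_t\rangle+\frac\gamma2\|u_t\|^2=\frac\gamma2\big(\|u_t-h_t\|^2-\|h_t\|^2\big).$$
The left-hand sides sum to at least $-\Delta$. Rearrange and take expectations. $\square$

*Proof of Theorem 1.* Fix an execution, so that nothing is random, and let $\delta:=\sqrt\kappa\,G$. Robustness and Assumption 1 give $\|R_t-g_t\|\le\delta$ for all $t$. By Lemma 2 with $u=R$, some $s\in[T]$ has $\|g_s\|^2\le\delta^2+2L\Delta/T$. By the choice of $\tau$,
$$\|g_\tau\|\le\|R_\tau\|+\delta\le\|R_s\|+\delta\le\|g_s\|+2\delta .$$
This proves the first inequality. The second follows from $(a+b)^2\le2a^2+2b^2$. $\square$

*Proof of Corollary 1.* Apply Theorem 1 with the coefficient $\kappa'$ of Lemma 1, and use $\frac f{n-f}\le\frac{2f}n$. $\square$

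## C Proof of Theorem 2: Analysis of Robust D-SHB

### C.1 Moving Averages

For a sequence $u$, define $Ku$ by $(Ku)_0=0$ and $(Ku)_t=\beta(Ku)_{t-1}+(1-\beta)u_t$.

**Lemma 3.** *We have $\|Ku\|_T\le\|u\|_T$. If $\mathbb E\langle u_s,u_t\rangle=0$ for all $s\ne t$, then $\|Ku\|_T\le\sqrt{1-\beta}\,\|u\|_T$.*

*Proof.* Write $Ku=\sum_{k\ge0}w_kD^ku$, where $w_k=(1-\beta)\beta^k$ and $Du=(0,u_1,\dots,u_{T-1})$. Each $D^ku$ has norm at most $\|u\|_T$, and $\sum w_k=1$. This gives the first claim. In the second case the $D^ku$ are mutually orthogonal, and $\sum w_k^2\le w_0\sum w_k=1-\beta$. $\square$

### C.2 Proof of Theorem 2

Let $v:=Kg$ be the noiseless momentum, and let $e:=R-v$. All the vectors below are square integrable, by induction on $t$, because robustness bounds $\|R_t\|$ linearly in terms of the honest inputs.

**Shifting the model.** Define
$$z_t:=\theta_t-\frac{\gamma\beta}{1-\beta}\,v_t,\qquad h_t:=\nabla\mathcal L_{\mathcal H}(z_{t-1}).$$
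The recursion for $v$ can be written as $\beta(v_t-v_{t-1})=(1-\beta)(g_t-v_t)$. Hence $z_0=\theta_0$ and
$$z_t=z_{t-1}-\gamma R_t-\gamma(g_t-v_t)=z_{t-1}-\gamma(g_t+e_t).$$
Smoothness gives $\|g_t-h_t\|\le\rho\|v_{t-1}\|$, so $\|g-h\|_T\le\rho\|g\|_T$ by Lemma 3. Apply Lemma 2 with $u=g+e$, take square roots, and use the triangle inequality on each side:
$$(1-\rho)\|g\|_T\le\|h\|_T\le\sqrt{\frac{2\Delta}{\gamma T}}+\rho\|g\|_T+\|e\|_T .\tag{4}$$

**Bounding the error.** Let $I$ be uniform on $\mathcal H$ and independent of the execution, and let bars denote averages over $\mathcal H$. Put $b_t^{(i)}:=\nabla\mathcal L_i(\theta_{t-1})-g_t$, so that $\bar b=0$. By linearity of $K$,
$$m^{(I)}-v=Kb^{(I)}+K\xi^{(I)},\qquad \bar m-v=K\bar\xi .$$
Assumption 1 gives $\|b^{(I)}\|_T\le G$. By Assumption 2, each of the sequences $\xi^{(I)}$ and $\bar\xi$ has orthogonal terms, and their norms are at most $\sigma$ and $\sigma/\sqrt{n-f}$, respectively. Robustness and (3) with $c=v_t$ give $\|R-\bar m\|_T\le\sqrt\kappa\,\|m^{(I)}-v\|_T$. Therefore, by Lemma 3,
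$$\begin{aligned}\|e\|_T&\le\sqrt\kappa\,\|m^{(I)}-v\|_T+\|\bar m-v\|_T\\&\le\sqrt\kappa\,G+\Big(\sqrt\kappa+\frac1{\sqrt{n-f}}\Big)\sigma\sqrt{1-\beta}.\end{aligned}\tag{5}$$
Since $\|g\|_T^2=\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2$, inequalities (4) and (5) prove (1).

**Substituting the parameters.** If $1-\beta^2=24\gamma L$, then $\rho=\frac{\beta(1+\beta)}{24}\le\frac1{12}$ and $1-\beta\le24\gamma L$. Square (1), using Cauchy–Schwarz and $3\cdot(6/5)^2\le9/2$:
$$\begin{aligned}\|g\|_T^2&\le\frac92\kappa G^2+\frac{9\Delta}{\gamma T}+216L\Big(\kappa+\frac1{n-f}\Big)\sigma^2\gamma\\&\le\frac92\kappa G^2+\frac{a_2^2}{4\gamma T}+a_\kappa^2\sigma^2\gamma .\end{aligned}$$
Now (2) follows from $\frac1\gamma\le24L+\frac{2a_\kappa\sigma\sqrt T}{a_2}$ and $\gamma\le\frac{a_2}{2a_\kappa\sigma\sqrt T}$. $\square$

### C.3 Proof of Corollary 2

Apply (2) with the coefficient $\kappa'$ of Lemma 1. Since $\kappa'\le16(\kappa+1)\frac fn$, the first term is $\mathcal O(\frac fnG^2)$ and $a_{\kappa'}=\mathcal O(1)$. $\square$

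## D Proof of Proposition 1: Sharpness for Robust D-GD

The median of three numbers lies between any two of them. Its distance from their mean is thus at most half their gap, which is their standard deviation. So the median is $(1,1)$-robust. The honest gradients at $\theta$ are $\theta\pm1$, and $\nabla\mathcal L_{\mathcal H}(\theta)=\theta$.

Suppose that the Byzantine worker can force $R_t=\theta_{t-1}\pm c$ with the sign of its choice, and that $c<\theta_0<3c$. It first forces $R_1=\theta_0-c\in(0,2c)$, which gives $\theta_1=c$. From then on it chooses the sign of $\theta_{t-1}$, so that $R_t=2\theta_{t-1}$ and $\theta_t=-\theta_{t-1}$. Hence $|R_t|=2c>|R_1|$ for all $t\ge2$, and $\hat\theta=\theta_0$.

For the median, sending $\theta_{t-1}\pm1$ achieves $c=1$. This proves the first case.

For the second case, choose $c\in(\theta_0/3,2)$ and send $\theta_{t-1}\pm(2c-1)$. This input and the honest input $\theta_{t-1}\pm1$ with the same sign are at distance $2c-2\in(0,2)$, so each is the other's closest neighbor. NNM maps both to $\theta_{t-1}\pm c$, which is then the median. $\square$
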